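# Recovering the Batch Decision Tree from a Numeric Data Stream

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many data streams carry real-valued attributes, but the guarantees that tie a streaming decision tree to its batch counterpart were developed for finitely many candidate tests. Domingos and Hulten bound the expected disagreement between the two trees by $\delta/p$, where $p$ is a leaf probability that may be very small. This paper presents *bracket trees*, which choose each attribute once and keep refining its threshold. They accept numeric attributes with arbitrary distributions. Whenever the batch tree is unambiguous, their disagreement with it tends to zero with probability at least $1-\delta$. This takes one pass and the same order of memory that Hoeffding trees use on symbolic data. We also find the minimax rate, up to logarithmic factors. For trees of depth $h$ whose gains peak with exponent $\kappa$, it is $n^{-1/((2\kappa-1)\kappa^{h-1})}$. Bracket trees attain it with logarithmically many words per attribute and node, without knowing $h$ or $\kappa$.

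### Categories and Subject Descriptors

H.2.8 [**Database Management**]: Database Applications, *data mining*; I.2.6 [**Artificial Intelligence**]: Learning

### General Terms

Decision trees, data streams, numeric attributes, minimax rates

## 1. INTRODUCTION

Payment networks, sensors and Web servers produce records faster than they can conveniently be stored, and much of what they record is numeric: amounts, temperatures, delays. A learner for such data should look at each record once, keep little of it, and still reach the model that a batch learner with unlimited data would build.

For decision trees, the standard guarantee of this kind is due to Domingos and Hulten [6]. Their Theorem 1 says that the expected intensional disagreement between a Hoeffding tree and the asymptotic batch tree is at most $\delta/p$. It assumes that an example stops at each level with the same probability $p$, and that each node is chosen correctly with probability $1-\delta$. Their split rule does not ensure the latter, and later work has supplied rules with sounder foundations [1, 5, 13, 18].

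Numeric attributes raise three difficulties that a valid split rule does not remove. A real threshold frozen after finitely many examples will generally be wrong forever. An inexact threshold sends the wrong examples to the nodes below it, so even a perfect decision there may differ from the batch decision. Finally, the available summaries for finding a threshold with gain within $\epsilon$ of the best take space of order $1/\epsilon$ [19], which grows polynomially as accuracy improves with the sample.

This paper proposes bracket trees, which address all three. A numeric node never changes its attribute, but it keeps narrowing a bracket around the true threshold, and it tells its descendants how much of their data may be misrouted. We prove the following, for both information gain and the Gini index.

- With probability at least $1-\delta$, no wrong attribute is ever installed and, in the absence of ties, the disagreement tends to zero (Theorem 1). Thus $\delta/p$ becomes $\delta$, the constant leaf probability is no longer needed, and all real thresholds are allowed. The order of the memory is unchanged.
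- With a logarithmic factor more memory, the disagreement after $n$ examples is within logarithmic factors of the minimax rate, even against learners that store all the data (Theorems 2 and 3). The rate says exactly how threshold errors compound with depth.
- For densities bounded above and below they do not compound, and the same algorithm attains the cube-root rate at every depth (Theorem 4).

Section 2 defines bracket trees and proves the main theorem. Section 3 builds the subroutines they use, and Section 4 establishes the rates. We close with related work and open questions.

## 2. BRACKET TREES

Examples $(\mathbf x,y)$ are drawn independently from a distribution $P$. There are $c\ge2$ classes and $d$ attributes. Each attribute is either numeric or symbolic with at most $v$ values, and we take $v\ge3$.

A *cut* is one of the sets $z^-=(-\infty,z)$, $z^+=(-\infty,z]$, $\emptyset$ or $\mathbb R$. A test on a numeric attribute $i$ asks whether $x_i$ lies in a cut. A test on a symbolic attribute has one branch per value. The *region* of a node is the set of $\mathbf x$ that reach it. Given a region $A$ and a numeric attribute $i$, the *distance* between two cuts is

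$$\rho_A(s,t)=P(\mathbf x\in A,\ x_i\in s\triangle t).$$

For $s\subseteq t$, the *window* $[s,t]$ is the set of cuts between $s$ and $t$ inclusive, and its *mass* is $\rho_A(s,t)$.

For a vector $\mathbf w$ of class masses with total $|\mathbf w|$, let

$$\Phi(\mathbf w)=\sum_k w_k\ln\frac{w_k}{|\mathbf w|}\qquad\text{or}\qquad\Phi(\mathbf w)=\sum_k\frac{w_k^2}{|\mathbf w|},$$

with $\Phi(\mathbf 0)=0$. If a test $s$ divides $A$ into branches with class-mass vectors $\mathbf w_1,\mathbf w_2,\ldots$, its *gain* is

$$G_A(s)=\sum_j\Phi(\mathbf w_j)-\Phi\Big(\sum_j\mathbf w_j\Big).$$

This is $P(A)$ times the information gain or the Gini gain. With $q=\mathbf w/|\mathbf w|$, the partial derivative $\Phi_k$ is $\ln q_k$ in the first case and $2q_k-\sum_jq_j^2$ in the second. Let $\omega(\xi)=\xi\,(2+\max\{0,\ln(1/\xi)\})$, a continuous increasing function with $\omega(0)=0$.

LEMMA 1. *If $|\mathbf w|,|\mathbf w'|\le2$, then $|\Phi(\mathbf w)-\Phi(\mathbf w')|\le(c+1)\,\omega(\|\mathbf w-\mathbf w'\|_1)$. Consequently*

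$$|G_A(s)-G_A(t)|\le2vc\,\omega(\rho_A(s,t)),\qquad|G_A(s)-G_{A'}(s)|\le2vc\,\omega(P(A\triangle A')).$$

*Every sequence of cuts in a window has a subsequence that converges in $\rho_A$ to a cut in that window. Hence $G_A$ attains its maximum on every window.*

Proof. For the Gini index, $|\Phi_k|\le1$. For information gain, $\Phi(\mathbf w)=\sum_k\phi(w_k)-\phi(|\mathbf w|)$ with $\phi(x)=x\ln x$. On $[0,2]$, convexity and $\phi'\le2$ give $-\omega(\xi)\le\phi(\xi)\le\phi(x+\xi)-\phi(x)\le2\xi$. This proves the first claim. The bounds on $G$ follow because $G$ has at most $v+1$ terms and $(v+1)(c+1)\le2vc$. Finally, cuts are totally ordered, so any sequence has a monotone subsequence. Its union or intersection is the required limit. □

Fix a pre-pruning level $\theta\ge0$. The *asymptotic batch tree* $DT_*$ is grown from the root. A node with region $A$ takes a test that maximizes $G_A$ if the maximum exceeds $\theta$. Otherwise it is a leaf, labeled with a most probable class. The choice $\theta=0$ corresponds to the null attribute of [6]. We identify nodes of different trees by their position. For a node $u$ of $DT_*$ we write $A_u^*$, $G_u^*$, $\rho_u^*$ and $t_u^*$ for its region, gain, distance and cut.

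The learner has a confidence parameter $\delta\in(0,1)$ and a memory parameter $D\in\{1,2,\ldots,\infty\}$. It works in epochs $e=1,2,\ldots$, and in epoch $e$ it uses

$$N=2^e,\qquad\Lambda=\big\lceil40vc^2\,(e+\log_2(d/\delta))\big\rceil,\qquad K=2\Lambda N^{1/(2D)},\qquad M=\lceil\Lambda^6KN\rceil.$$

Note that $\Lambda\ge480e$, and that $\omega(\xi)\le\Lambda\xi$ for $\xi\ge1/N$.

An epoch visits the levels of the tree from the top down and spends $M$ new examples on each. The current region $A_u$ of a node is therefore fixed before its turn begins. The node also receives an *allowance* $\eta_u$, which will bound $P(A_u\triangle A_u^*)$. When it compares tests within a window of mass $r$, it demands the margin

$$\sigma(r,\eta)=2\Lambda^3\sqrt{r/N}+4vc\,\omega(\eta).\tag{1}$$

The first term covers estimation and search error. The second covers the errors of the node's ancestors.

Table 1 gives the algorithm. We write $BT_n$ for the last tree published within the first $n$ examples, or the initial leaf if there is none.

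**Table 1: The bracket tree algorithm.**

```
Procedure BracketTree(stream, G, θ, δ, D)
Start from a single leaf, whose allowance is always 0.
For each epoch e = 1, 2, ...
  For each level 0, ..., e−1, read M new examples. On them, each node u
  of that level that existed when the epoch began does the following.
    If u tests a symbolic attribute, let R_u = 0.
    If u tests a numeric attribute, let (t_u, R_u) = Refine(η_u).
    If u is a leaf, then
      For each attribute i, in parallel,
        Let s_i be its symbolic test, or Sweep([∅,ℝ], 1) if it is numeric.
        Let Ḡ_i be the gain estimated by Tally(s_i).
      Label u with the most frequent class in Tally(s_1).
      If Ḡ_a > max(θ, max_{i≠a} Ḡ_i) + 2σ(1, η_u) for some a, then
        Split u by s_a, copy its label to the new leaves, and let R_u = 1.
    Give each child of u the allowance η_u + R_u.
  Publish the tree.

Procedure Refine(η)
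Let W_1 = [∅,ℝ] and R = 1.
For r = 1, 1/2, 1/4, ..., 2/N
  Let t_r = Sweep(W_r, r).
  Let W_{r/2} = W_r ∩ Ball(t_r, r/2).
  For each of the at most two windows V that make up W_r \ W_{r/2}
    Let s_V = Sweep(V, r).
  If R = r and Duel(t_r, s_V) > σ(r, η) for every such V, let R = r/2.
Return (t_{2/N}, R).
```

A node whose work is unfinished or undefined after its $M$ examples stays as it was and sets $R_u=1$. This will not happen on the event described in the next lemma, which specifies the four subroutines and is proved in Section 3.

LEMMA 2. *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold in every epoch, at every node, for every call that finishes. Here $A$ is the node's current region and $r\in[1/N,1]$ is a power of two.*

1. *$\mathrm{Tally}(s)$ estimates each class mass in each branch to within $2N^{-1/2}$, and $G_A(s)$ to within $\Lambda^2N^{-1/2}$.*
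2. *If $\rho_A(s,t)\le r$, then $\mathrm{Duel}(t,s)$ estimates $G_A(t)-G_A(s)$ to within $\Lambda^2\sqrt{r/N}$.*
3. *If $W$ has mass at most $r$, then $\mathrm{Sweep}(W,r)$ returns a cut in $W$ whose gain is within $\Lambda^3\sqrt{r/N}$ of the maximum on $W$.*
4. *$\mathrm{Ball}(t,r)$ returns a window of mass at most $r$ that contains every cut at distance less than $r/128$ from $t$. The cuts outside it form at most two windows.*

*Under these conditions no call asks for more than $\Lambda^5KN$ examples.*

Section 3 also shows that a tree with $l$ leaves uses $O(ld\,(vc+\min\{D,\log n\}))$ words, where a word holds one attribute value or one number. For fixed $D$ this is the $O(ldvc)$ that Hoeffding trees use on symbolic attributes. Two definitions are needed to state what this memory achieves.

DEFINITION 1. *The* path *of $\mathbf x$ through a tree is the sequence of attributes tested and branches taken, followed by the predicted class. The* intensional disagreement *$\Delta_i$ between two trees is the probability that an example has different paths in them.*

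For symbolic attributes this is the definition in [6]. For numeric attributes it charges a difference in thresholds to the examples that are routed differently. It is at least the *extensional disagreement* $\Delta_e$, the probability that the two predictions differ.

DEFINITION 2. *$DT_*$ is* unambiguous *if (i) at each internal node the best attribute is unique and any two best cuts are at distance zero, (ii) each leaf of positive probability has a unique most probable class, and (iii) almost every example reaches a leaf.*

Conditions (i) and (ii) say that there is only one batch tree to converge to. Condition (iii) holds whenever a leaf probability $p>0$ exists. The tree may be infinite, and no uniform gap between gains is assumed.

THEOREM 1. *For every $P$, $\theta$, $\delta$ and $D$, the following hold on $\mathcal E$, and hence with probability at least $1-\delta$.*

*(a) For all $n$, every internal node $u$ of $BT_n$ is an internal node of $DT_*$ and tests the same attribute. If that attribute is numeric, then $\rho_u^*(t_u,t_u^*)\le\eta_u+R_u$.*

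*(b) If $DT_*$ is unambiguous, then each of its nodes eventually appears in $BT_n$, the bound $\eta_u+R_u$ tends to zero at each internal node, and $\Delta_i(BT_n,DT_*)\to0$.*

*In particular, if $DT_*$ is unambiguous, then $\limsup_nE[\Delta_i(BT_n,DT_*)]\le\delta$.*

Proof. We first analyze one call of Refine. Suppose that $u$ tests the same numeric attribute in both trees and that $P(A_u\triangle A_u^*)\le\eta_u$. We drop the subscript $u$ and define

$$f(x)=\sup\{\rho^*(s,t^*):\ G^*(s)\ge G^*(t^*)-x\},$$

where $s$ ranges over cuts of that attribute. The windows $W_r$ are nested, $W_r$ has mass at most $r$, and the returned cut lies in all of them. There are $e$ rounds of at most six calls each, so Refine finishes within $M$ examples. We claim that

$$t^*\in W_R\qquad\text{and}\qquad R\le\max\big\{1/N,\ 256\,\eta+512\,f(2\sigma(R,\eta))\big\}.\tag{2}$$

In round $r$, put $\epsilon=\sqrt{r/N}$ and $\gamma=4vc\,\omega(\eta)$, so that $\sigma=\sigma(r,\eta)=2\Lambda^3\epsilon+\gamma$. By Lemma 1, a difference of two gains changes by at most $\gamma$ when $A$ is replaced by $A^*$.

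Suppose $t^*\in W_r$ and $R$ is lowered from $r$ to $r/2$. For every discarded window $V$ and every $s\in V$, Lemma 2 gives

$$G_A(t_r)-G_A(s)>\sigma-\Lambda^2\epsilon-\Lambda^3\epsilon\ge\gamma.$$

Thus $G^*(t_r)>G^*(s)$, so $s\ne t^*$. Hence $t^*\in W_{r/2}$, and the first part of (2) follows by induction.

If the final $R$ exceeds $1/N$, then in round $r=R$ some duel returned at most $\sigma$. For that $V$ we have $G_A(t_r)-G_A(s_V)\le\sigma+\Lambda^2\epsilon$. Since $t^*\in W_r$, we also have $G_A(t^*)-G_A(t_r)\le\Lambda^3\epsilon$. So both $t_r$ and $s_V$ have $G^*$ within $2\sigma$ of $G^*(t^*)$. As $s_V$ lies outside $\mathrm{Ball}(t_r,r/2)$,

$$r/256\le\rho_A(t_r,s_V)\le\rho^*(t_r,s_V)+\eta\le2f(2\sigma)+\eta.$$

This proves (2).

We now prove (a), together with the bound $P(A_u\triangle A_u^*)\le\eta_u$, by induction over epochs and levels. The bound is trivial at the root, and it passes unchanged through a symbolic test. At a refined numeric node, (2) gives $\rho_{A_u}(t_u,t_u^*)\le R_u$, and so $\rho_u^*(t_u,t_u^*)\le\eta_u+R_u$. The two regions of a child differ only on $A_u\triangle A_u^*$ and on the part of $A_u$ between the two cuts. Its allowance is therefore valid. At a newly split node $R_u=1$, and both bounds are trivial.

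It remains to check new splits. At a leaf $u$, let $g_i$ be the maximum of $G_u^*$ over tests on attribute $i$. Lemmas 1 and 2 give

$$|\overline G_i-g_i|\le(\Lambda^3+\Lambda^2)N^{-1/2}+2vc\,\omega(\eta_u)\le\sigma(1,\eta_u).\tag{3}$$

A split on $a$ therefore implies $g_a>\max\{\theta,\max_{i\ne a}g_i\}$, so $DT_*$ also splits $u$ on $a$. This proves (a).

For (b), define the *gap* of an internal node of $DT_*$ with attribute $a$ as $g_a-\max\{\theta,\max_{i\ne a}g_i\}$. By (3), the learner splits such a node whenever its gap exceeds $4\sigma(1,\eta_u)$.

We show by induction on depth that each node $u$ of $DT_*$ appears and that $\eta_u\to0$. Suppose this holds for an internal node $u$. Then $\sigma(1,\eta_u)\to0$, and the gap is positive, so $u$ is eventually split. If its attribute is numeric, then $f(x)\to0$ as $x\to0$. Otherwise Lemma 1 would produce a best cut at positive distance from $t_u^*$. Hence $R_u\to0$ by (2). The allowances of the children therefore tend to zero.

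A leaf $u$ of $DT_*$ is never split, by (a). Its class masses are estimated to within $2vN^{-1/2}+\eta_u$, so if it has positive probability its label is eventually correct. The two trees then give the same path to every $\mathbf x\in A_u\cap A_u^*$. For any finite set $\mathcal L$ of such leaves and all large $n$,

$$\Delta_i(BT_n,DT_*)\le1-\sum_{u\in\mathcal L}P(A_u^*)+\sum_{u\in\mathcal L}\eta_u.\tag{4}$$

Let $n\to\infty$ and then enlarge $\mathcal L$. Condition (iii) gives $\Delta_i\to0$. The bound on the expectation follows because $\Delta_i\le1$. □

Part (a) holds even with ties, for every way of breaking them in $DT_*$. The learner computes $\eta_u+R_u$ itself, so each threshold comes with an error bound that is valid at all times.

## 3. THE SUBROUTINES

This section proves Lemma 2. The main task is to search a window without holding all its candidate cuts at once. Comparing two cuts at distance $\mu$ to accuracy $\epsilon$ takes about $\mu/\epsilon^2$ examples. The $1/\mu$ comparisons needed at that scale can therefore be made one after another, at a total cost of about $1/\epsilon^2$. Only one champion per scale has to be remembered.

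All four subroutines are built from two operations, counts and jumps. An operation of size $m$ reads the next $m$ examples of the stream, including those that miss the region $A$.

**Counts.** A count estimates the probabilities $\pi$ of at most $vc$ events by their frequencies $\overline\pi$. It *fails* if $|\sqrt{\overline\pi}-\sqrt\pi|>\sqrt{\Lambda/m}$ for one of them. A binomial frequency falls at or beyond $q$, on the side away from $\pi$, with probability at most $\exp(-m\,\mathrm{KL}(q\|\pi))$ [8]. Since $\mathrm{KL}(q\|\pi)\ge(\sqrt q-\sqrt\pi)^2$, a count fails with probability at most $2vc\exp(-\Lambda)$. This square-root form is due to Okamoto [14].

**Jumps.** A jump in $[s,t]$ finds the least value $z\in t\setminus s$ that the attribute takes among its examples in $A$. Its *block* is $[s,z^-]$, and the remaining cuts form the window $[z^+,t]$. If there is no such value, the jump is *final* and its block is $[s,t]$. For every $\lambda>0$,

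$$\Pr[\text{block mass}>\lambda]\le\exp(-m\lambda),\qquad\Pr[\text{not final and }\rho_A(s,z^+)<\lambda]\le m\lambda.\tag{5}$$

Both bounds are immediate if $\lambda\ge\rho_A(s,t)$. Otherwise choose a quantile $q\in t\setminus s$ with $\rho_A(s,q^-)\le\lambda\le\rho_A(s,q^+)$. The first event requires that no example in $A$ has its value in $q^+\setminus s$. The second requires that some example in $A$ has its value in $q^-\setminus s$. This proves (5), with atoms allowed.

Call a jump *regular* if its block has mass at most $2/m$ and it is either final or has $\rho_A(s,z^+)\ge1/(4m)$. By (5), a jump is regular with probability at least $1-\exp(-2)-1/4>1/2$, whatever happened before it.

A jump *fails* if its block has mass above $\Lambda/m$, or if it begins a run of $\Lambda$ irregular jumps in one execution of a loop of Table 2. Jumps in recursive calls do not count toward the run. The probability of failure is at most $2\cdot2^{-\Lambda}$. Leftward jumps are defined symmetrically.

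**Table 2: The search subroutines.**

```
Procedure Sweep(W, r)
Return Search(W, r, sqrt(r/N)).

Procedure Search([s,t], μ, ε)
If μ ≤ ε, return s.
Let μ' = max(μ/K, ε), and let the champion be s.
Repeat
  Make a jump of size ⌈Λ/μ'⌉ in [s,t], with block V.
  Let the challenger be Search(V, μ', ε).
  Estimate G_A(challenger) − G_A(champion) by a count of size ⌈Λμ/ε²⌉.
  If the estimate exceeds Λ²ε, the challenger becomes the champion.
  If the jump was final, return the champion. Otherwise let s = z⁺.

Procedure Ball(t, r)
Repeat Λ times
  Make a jump of size 32/r in [t,ℝ].
  Estimate the mass of its block by a count of size 64Λ/r.
  Accept the block if the estimate is at most r/4.
  Remember only the largest block accepted so far.
Do the same with leftward jumps in [∅,t].
Return the union of the two remembered blocks.
```

**The good event.** Let $\mathcal E$ be the event that no operation ever fails. The region and parameters of each operation are determined by earlier examples, so it fails with conditional probability at most $3vc\,2^{-\Lambda}$.

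Epoch $e$ treats at most $v^e$ nodes. Each performs at most $dM\le3d\Lambda^7N^{3/2}$ operations. We have $\Lambda^7\le2^{\Lambda/2}$ and $2^{-\Lambda/2}\le(\delta/d)\,2^{-20vc^2e}$. The probability of a failure in epoch $e$ is therefore at most

$$9c\,v^{e+1}\,2^{3e/2}\,2^{-20vc^2e}\,\delta\le2^{-e}\delta.$$

Summing over $e$ gives $\Pr[\mathcal E]\ge1-\delta$. We assume $\mathcal E$ for the rest of the proof.

**Tallies.** $\mathrm{Tally}(s)$ is a count of size $\Lambda N$ of the class masses in the branches of $s$, which are substituted into the formula for $G$. Each mass is estimated to within $2N^{-1/2}$. By Lemma 1, the error in the gain is at most $4vc(c+1)\Lambda N^{-1/2}\le\Lambda^2N^{-1/2}$. This is part 1 of Lemma 2.

**Duels.** Let $s\subseteq t$, and let $\mathbf a$, $\mathbf b$ and $\mathbf a'$ be the class masses in $A$ to the left of, between, and to the right of the two cuts. With $\Psi(\mathbf a,\mathbf b)=\Phi(\mathbf a+\mathbf b)-\Phi(\mathbf a)$,

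$$G_A(t)-G_A(s)=\Psi(\mathbf a,\mathbf b)-\Psi(\mathbf a',\mathbf b).\tag{6}$$

We estimate this by substituting one count of the $3c$ masses.

LEMMA 3. *Suppose $1/N\le\epsilon\le\mu$ and $\rho_A(s,t)\le\mu$. A count of size $m\ge\Lambda\mu/\epsilon^2$ that does not fail estimates (6) to within $\Lambda^2\epsilon$.*

Proof. We first show that $|\partial\Psi/\partial a_k|\le3\sqrt{|\mathbf b|/a_k}$. For information gain the derivative is

$$\ln(1+b_k/a_k)-\ln(1+|\mathbf b|/|\mathbf a|).$$

Both terms lie in $[0,\sqrt{|\mathbf b|/a_k}\,]$, because $\ln(1+x)\le\sqrt x$. For the Gini index, put $\lambda=|\mathbf b|/(|\mathbf a|+|\mathbf b|)$. Adding $\mathbf b$ changes the class proportions by at most $\lambda$ each and by at most $2\lambda$ in total. It therefore changes $\Phi_k$ by at most $6\lambda\le3\sqrt{|\mathbf b|/|\mathbf a|}$.

Let $x=\sqrt{\Lambda/m}$, so that $x\sqrt\mu\le\epsilon$ and $x^2\le\epsilon$. Integrating one coordinate at a time gives

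$$|\Psi(\overline{\mathbf a},\mathbf b)-\Psi(\mathbf a,\mathbf b)|\le6\sqrt\mu\sum_k\big|\sqrt{\overline a_k}-\sqrt{a_k}\big|\le6c\epsilon.$$

Also $|\overline b_k-b_k|\le x(2\sqrt\mu+x)\le3\epsilon$, so Lemma 1 gives

$$|\Psi(\overline{\mathbf a},\overline{\mathbf b})-\Psi(\overline{\mathbf a},\mathbf b)|\le3c(c+1)\Lambda\epsilon.$$

The same bounds hold for $\mathbf a'$. The total is at most $12c\epsilon+6c(c+1)\Lambda\epsilon\le\Lambda^2\epsilon$. □

Duel uses $m=\Lambda N$. Taking $\mu=r$ and $\epsilon=\sqrt{r/N}$ gives part 2 of Lemma 2.

**Sweeps.** Let $\epsilon=\sqrt{r/N}$, so that $1/N\le\epsilon\le r$. Calls of Search at recursion depth $j$ have $\mu=\mu_j=\max\{rK^{-j},\epsilon\}$. The recursion ends at the first $J$ with $\mu_J=\epsilon$. Since $r/\epsilon\le\sqrt N$, we have $J\le\min\{D,e\}$. Since no jump fails, every window at depth $j$ has mass at most $\mu_j$.

At depth $J$, any cut of the window has gain within $2vc\,\omega(\epsilon)\le\Lambda^2\epsilon$ of the best one. At a smaller depth, Lemma 3 shows that the champion's true gain never decreases. It also shows that after each comparison the champion trails the challenger by at most $2\Lambda^2\epsilon$. The blocks partition the window, so one of them contains a best cut. Each level thus loses at most $2\Lambda^2\epsilon$, and the total loss is at most $(2J+1)\Lambda^2\epsilon\le\Lambda^3\epsilon$.

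To bound the number of examples, let $m_j=\lceil\Lambda/\mu_j\rceil$. Let $B_0=1$, and for $j\ge1$ let $B_j$ be the number of jumps begun by calls at depth $j-1$. There are at most $B_j$ calls at depth $j$.

A call at depth $j-1$ on a window of mass $w$ makes at most $4m_jw$ regular jumps that are not final. It never makes $\Lambda$ irregular jumps in a row, so it begins at most $\Lambda(4m_jw+1)$ jumps. The windows at one depth have total mass at most $r$. Hence

$$B_j\le\Lambda B_{j-1}+8\Lambda^2r/\mu_j.$$

Because $K\ge2\Lambda$, induction gives $B_j\le16\Lambda^2K^j$ for $j<J$. One more step gives $B_j\le17\Lambda^3r/\mu_j$ for all $j\le J$.

Each of these jumps, with the count that follows it, asks for at most

$$2\Lambda/\mu_j+2\Lambda\mu_{j-1}/\epsilon^2\le4\Lambda K\mu_j/\epsilon^2$$

examples. The whole sweep therefore asks for at most $68J\Lambda^4Kr/\epsilon^2\le\Lambda^5KN$. This is part 3.

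**Balls.** The counts in Ball estimate the square root of a block's mass to within $\sqrt r/8$. An accepted block thus has mass at most $(5/8)^2r<r/2$, so the union has mass at most $r$.

On each side at least one jump is regular. Its block has mass at most $r/16$, so the estimate is at most $(3/8)^2r$ and the block is accepted. Every cut beyond that block is at distance at least $r/128$ from $t$. The blocks on one side are nested, so the same holds for the remembered block.

The result has the form $[z_1^+,z_2^-]$, possibly with $\emptyset$ or $\mathbb R$ as an end, so the cuts outside it form at most two windows. The call reads at most $2\Lambda(32+64\Lambda)N\le\Lambda^3N$ examples. This is part 4, and Lemma 2 is proved. □

**Memory and time.** For each attribute, a node holds one count, $O(1)$ further cuts, and a stack of at most $J+1$ frames of constant size. This gives the memory bound stated in Section 2.

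Each example is routed to at most one working node, where it causes $O(d)$ comparisons and updates. The remaining work occurs when operations end. On $\mathcal E$, (3) shows that every split has true gain above $N^{-1/2}$. The gains in a tree sum to at most $\ln c$, so for fixed $c$ and $v$ there are $O(\sqrt N)$ nodes. Each performs $O(d\Lambda^5\sqrt N)$ operations in its turn. This work is therefore also $O(d)$ per example, amortized.

## 4. RATES OF CONVERGENCE

### 4.1 An upper bound

A rate requires a quantitative form of Definition 2. We use a margin condition of the kind studied by Tsybakov [20].

DEFINITION 3. *For $h\ge1$, $\kappa\ge1$ and $\beta>0$, let $\mathcal P(h,\kappa,\beta)$ be the set of distributions whose batch tree has at most $h$ tests on each path and satisfies the following. Every internal node has gap at least $\beta$. At every leaf of positive probability, the largest class mass exceeds the others by at least $\beta$. At every numeric internal node $u$, each cut $s$ of the chosen attribute satisfies*

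$$G_u^*(t_u^*)-G_u^*(s)\ge\beta\,\rho_u^*(s,t_u^*)^\kappa.$$

A corner at the peak of the gain corresponds to $\kappa=1$, and a smooth nondegenerate peak to $\kappa=2$. In the proofs of Theorems 2 and 4, $C$ denotes constants that depend only on $h,\kappa,\beta,c,v$ and may change from line to line. Put

$$\alpha=\frac1{(2\kappa-1)\,\kappa^{h-1}}.$$

THEOREM 2. *If $P\in\mathcal P(h,\kappa,\beta)$, then on $\mathcal E$, for all $n$ simultaneously,*

$$\Delta_i(BT_n,DT_*)\le C\,\ln^C(3nd/\delta)\;n^{-\alpha\cdot2D/(2D+1)}.$$

*For $D=\infty$ the exponent is $-\alpha$.*

Proof. Definition 3 gives $f(x)\le(x/\beta)^{1/\kappa}$. Since $\omega(\eta)\le\Lambda(\eta+1/N)$, (2) yields

$$R\le\frac1N+256\eta+C\big(\Lambda^3\sqrt{R/N}\big)^{1/\kappa}+C\big(\Lambda(\eta+1/N)\big)^{1/\kappa}.$$

If the third term is at least $R/2$, then $R\le C(\Lambda^6/N)^{1/(2\kappa-1)}$. Otherwise $R$ is at most twice the sum of the other terms. As $\eta\le h$ and $\kappa\le2\kappa-1$, in both cases

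$$\eta+R\le C\Lambda^6\big(N^{-1/(2\kappa-1)}+\eta^{1/\kappa}\big).$$

This also holds at symbolic nodes, where $R=0$. Iterating from $\eta=0$ at the root shows that every node treated in the epoch has $\eta_u\le C\Lambda^{6h}N^{-\alpha}$.

Suppose $N\ge C\Lambda^C$, with $C$ large enough. Then $e>h$, and in each of the epochs $e-h,\ldots,e$ every treated node satisfies

$$4\sigma(1,\eta_u)<\beta\qquad\text{and}\qquad2\,(2vN^{-1/2}+\eta_u)<\beta,$$

with that epoch's values of $N$ and $\Lambda$. By the first inequality, epochs $e-h,\ldots,e-1$ complete the tree. By the second, epoch $e$ labels all leaves of positive probability correctly. There are at most $v^h$ leaves, so (4) gives $\Delta_i\le C\Lambda^CN^{-\alpha}$. If instead $N<C\Lambda^C$, this bound is trivial.

Finally, let $e$ be the last epoch completed within $n$ examples. Then $N\le n\le C\Lambda^9N^{1+1/(2D)}$ and $\Lambda\le C\ln(3nd/\delta)$. Substituting gives the theorem. Before the first epoch ends, the stated bound exceeds one if $C$ is large enough. □

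For $\kappa=1$ and $D=\infty$ the rate is $1/n$ at every depth, up to logarithms. For $\kappa>1$ each level divides the exponent by $\kappa$. We show next that this loss cannot be avoided.

### 4.2 A matching lower bound

THEOREM 3. *Fix $h\ge1$, $\kappa\ge1$ and either gain. There are $\theta,\beta>0$ such that, for all large $n$, $\mathcal P(h,\kappa,\beta)$ contains two distributions with $c=2$ and $d=h$ that have the following property. For any learner, randomized or not, that maps $n$ examples to a tree $T$, one of the two distributions gives*

$$\Pr\big[\Delta_e(T,DT_*)\ge n^{-\alpha}\big]\ge1/4.$$

*The same therefore holds for $\Delta_i$.*

Proof. We build a chain of nodes, each with two nearly tied cuts. The examples between the two cuts of one node will decide the contest at the next.

*The base distribution.* For $0\le j\le h$, let $\mathbf p_j$ be the point whose first $j$ coordinates are 2 and whose other coordinates are 0. Give it mass proportional to $\lambda^j$, where $\lambda\le1/4$. Let class $k_j=j\bmod2$ have conditional probability $2/3$ there. Node $j$ of the chain, for $1\le j\le h$, contains $\mathbf p_{j-1},\ldots,\mathbf p_h$.

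At node $j$, attribute $j$ sends $\mathbf p_{j-1}$ left and the other points right. The proportion of class $k_j$ is $1/3$ on the left and at least $7/12$ on the right. The function $q\mapsto\Phi(q,1-q)$ has second derivative at least 4, so this test has gain $\Omega(\lambda^j)$. Earlier attributes are constant at this node. Later ones separate a mass $O(\lambda^{j+1})$, and have gain $O(\lambda^{j+1}\ln(1/\lambda))$ by Lemma 1.

Fix $\lambda$ so small that attribute $j$ wins strictly at every node $j$, and fix $\theta>0$ below all the winning gains. The batch tree is then the chain, with one leaf for each $\mathbf p_j$.

*Two competing cuts.* Suppose a small class-mass vector $\mathbf b$ sits at $x_j=1$ in node $j$, between the masses $\mathbf a$ at 0 and $\mathbf a'$ at 2. By (6), the gain of sending it right minus the gain of sending it left is

$$F=\Psi(\mathbf a',\mathbf b)-\Psi(\mathbf a,\mathbf b).$$

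Near the base values, $F$ is smooth and vanishes when $\mathbf b=\mathbf 0$. Its derivatives in $\mathbf a$ are therefore $O(|\mathbf b|)$. At $\mathbf b=\mathbf 0$ its derivative in $b_k$ is $\Phi_k(\mathbf a')-\Phi_k(\mathbf a)$. With two classes, $\Phi_k$ is strictly increasing in the proportion of class $k$. So there is a constant $L\ge1$ such that, for every $j$ and throughout a fixed neighborhood of the base values,

$$1/L\le\partial F/\partial b_{k_j}\le L,\qquad-L\le\partial F/\partial b_{k_{j+1}}\le-1/L.\tag{7}$$

Here $k_{h+1}=(h+1)\bmod2$.

*The perturbation.* Put $\xi_0=n^{-\kappa/(2\kappa-1)}$ and $\xi_j=10L^2\xi_{j-1}^{1/\kappa}$. All these numbers tend to zero as $n$ grows, and $\xi_h\ge n^{-\alpha}$. For large $n$ we have $\xi_{j-1}\le\xi_j/(10L^2)$. For each $j=1,\ldots,h$, take two pieces from $\mathbf p_{j-1}$.

- Piece $Y_j$ has mass $\xi_j$ and class $k_{j+1}$. Change its coordinates $j$ and $j+1$ to 1 (only coordinate $j$ if $j=h$).
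- Piece $Z_j$ has class $k_j$ and a mass $\zeta_j\in[\xi_j/(4L^2),\,2L^2\xi_j]$ chosen below. Change its coordinate $j$ to 1.

Call the result $Q$. Let $P$ be the same, except that $Z_1$ has mass $\zeta_1+\xi_0$.

Let $F_j^Q$ be the value of $F$ under $Q$ in the region $x_1=\cdots=x_{j-1}=2$. Let $F_j^P$ be its value under $P$ in the region $x_1,\ldots,x_{j-1}\ge1$. In $F_j^Q$ the vector $\mathbf b$ consists of $Y_j$ and $Z_j$.

Passing to $F_j^P$ adds mass $\xi_{j-1}$ of class $k_j$ to $\mathbf b$, changes $\mathbf a$ by $O(\xi_{j-1})$, and leaves $\mathbf a'$ unchanged. For $j=1$ this is the definition of $P$. For $j>1$, the larger region adds $Y_{j-1}$ at $x_j=1$, and adds $Z_{j-1}$ and (if $j>2$) $Y_{j-2}$ at $x_j=0$. Hence, for large $n$,

$$F_j^P-F_j^Q\ge\xi_{j-1}/L-O(\xi_j\xi_{j-1})\ge\xi_{j-1}/(2L).$$

Neither value depends on $\zeta_i$ for $i>j$, so we can choose $\zeta_1,\zeta_2,\ldots$ in order. By (7), both values are negative at the lower end of the range of $\zeta_j$, and both are positive at the upper end. Choose $\zeta_j$ so that their sum is zero. Then

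$$F_j^P=-F_j^Q\ge\xi_{j-1}/(4L)=\Omega(\xi_j^\kappa).\tag{8}$$

*The two batch trees.* The total mass moved tends to zero. By Lemma 1, for large $n$ both batch trees have the attributes, leaves and labels of the base tree, with gaps and class margins bounded away from zero. By (8) and induction on $j$, the tree of $P$ sends the value 1 right at every node, and the tree of $Q$ sends it left.

Up to distance zero, attribute $j$ has four cuts. The losing nontrivial cut is at distance $O(\xi_j)$ from the winner and loses by $\Omega(\xi_j^\kappa)$. The two trivial cuts lose by a constant. So $P,Q\in\mathcal P(h,\kappa,\beta)$ for some $\beta$ independent of $n$.

*Indistinguishability.* The two distributions differ at only two labeled points. For large $n$,

$$\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)=\xi_0^2/\zeta_1+O(\xi_0^2)\le5L^2\xi_0^2/\xi_1=1/(2n).$$

By Pinsker's inequality, the laws of $n$ examples are within $1/2$ in total variation.

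The point $(2,\ldots,2,1)$ has mass at least $\xi_h\ge n^{-\alpha}$ under both distributions. The tree of $P$ labels it $k_h$, and the tree of $Q$ labels it $k_{h-1}$. A learner's probabilities of mislabeling it under $P$ and under $Q$ therefore sum to at least $1/2$, and one of them is at least $1/4$. □

Theorem 3 places no limit on memory or time. In particular, it applies to CART [4] run on all $n$ examples.

### 4.3 Bounded densities

The lower bound concentrates the misrouted examples exactly where the next node is undecided. A bounded density prevents this, and the algorithm benefits without any change.

THEOREM 4. *Let $P\in\mathcal P(h,2,\beta)$ have only numeric attributes. Suppose that for each class $k$ the measure $P(\mathbf x\in\cdot\,,\,y=k)$ is supported on $[0,1]^d$ and has a density there between $\beta$ and $1/\beta$. Then Theorem 2 holds with $1/3$ in place of $\alpha$.*

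Proof. As in Theorem 2, we may assume $N\ge C\Lambda^C$. The tree is then complete and correctly labeled, and every $R_u$ is below a small constant of our choice. Identify cuts with thresholds in $[0,1]$, so that regions are boxes. We show by induction on depth that every threshold is within $C\Lambda^2N^{-1/3}$ of its target.

Suppose the thresholds of the ancestors of $u$ are within $\zeta=C\Lambda^2N^{-1/3}$ of their targets. We may assume that $\zeta$ is small. The test at $u$ has gain at least $\beta$, while trivial cuts have gain zero. By Lemma 1, both children of $u$ in $DT_*$ have probability, and hence volume, at least $1/C$.

There is therefore an interval $I$ of fixed length, centered at $t^*$, that stays a fixed distance from the faces of both $A$ and $A^*$. On $I$, both $\rho_A$ and $\rho^*$ are within constant factors of the ordinary distance between thresholds. All class masses on either side of a threshold in $I$ are at least $1/C$, and in that range $\Phi$ has bounded first and second derivatives.

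The cross-sections of $A$ and $A^*$ differ in volume at most $h\zeta$. So the class masses for the two regions differ by at most $C\zeta$. Their derivatives with respect to the threshold exist almost everywhere, are bounded, and also differ by at most $C\zeta$. It follows that $G_A-G^*$ is $C\zeta$-Lipschitz on $I$.

By (2), $W_R$ contains $t^*$. Since $R$ is small, $W_R$ lies in $I$. Let $r\le R$ be the smallest index with $t^*\in W_r$. The returned cut lies in $W_r$, so its error is at most $Cr$. If $r>1/N$, then $t^*$ lies outside $\mathrm{Ball}(t_r,r/2)$, and so $r/256\le\rho_A(t_r,t^*)\le r$. Definition 3, Lemma 2 and the Lipschitz bound give

$$r^2/C\le G^*(t^*)-G^*(t_r)\le\Lambda^3\sqrt{r/N}+C\zeta r.$$

Thus $r\le C(\Lambda^2N^{-1/3}+\zeta)$. This also holds if $r=1/N$, and the induction is complete.

The density is bounded, so $\Delta_i\le C\Lambda^2N^{-1/3}$. We pass from $N$ to $n$ as in Theorem 2. □

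## 5. RELATED WORK

Domingos and Hulten [6] introduced Hoeffding trees, intensional disagreement and the bound $\delta/p$. Rutkowski et al. [18] and Matuszyk et al. [13] observed that the usual gains are not averages of independent terms, and proposed corrected rules. De Rosa and Cesa-Bianchi [5] derived confidence intervals for several gains. They bounded by $\delta$, without a leaf probability, the chance that an example meets a split that is suboptimal by more than a given tolerance. Amoukou et al. [1] pointed out that repeated testing also invalidates fixed-sample bounds. They control false splits over the whole life of a tree, even on dependent data, which we do not treat. Their candidate sets are finite, and each candidate is tested against not splitting, so their guarantee does not identify the batch tree. Manapragada et al. [12] obtain convergence in probability to the batch tree, assuming no tied gains, by allowing splits to be replaced.

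For finitely many tests, replacing $\delta/p$ by $\delta$ needs only valid confidence intervals and a union bound, and we do not claim that case as new. The contribution of Theorem 1 is exact recovery over all real thresholds, with permanent choices of attribute and no increase in the order of memory.

Pfahringer et al. [15] compare practical summaries for numeric attributes in Hoeffding trees. BOAT [7] fixes an attribute and an interval for its threshold from a subsample, and later resolves the threshold using the stored examples in that interval. Our brackets serve a similar purpose without storing examples. Pham et al. [16] and Ta and Vu [19] study a single split on arbitrarily ordered streams. The latter show that an $\epsilon$-optimal Gini split can be found in $\tilde O(1/\epsilon)$ space and needs $\Omega(1/\epsilon)$. Sweep avoids this lower bound because our examples are independent.

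Several of our tools have precedents. Lebeda and Tětek [10] exploit the fact that short intervals need few samples to test identity to a known distribution, under Kolmogorov distance, in polylogarithmic space. Sweep rests on the same accounting across scales. Keeping one champion against a sequence of challengers is standard in streaming bandits [2]. Adapting to an unknown exponent through shrinking neighborhoods goes back to Juditsky and Nesterov [9], and Ramdas and Singh [17] applied it to thresholds. Theorem 3 uses Le Cam's two-point method [11].

For a single split, the exponent $1/(2\kappa-1)$ is the familiar one under a margin condition [20]. The cube-root behavior of a batch split point is also known; see Banerjee and McKeague [3], who build on work of Bühlmann and Yu. To our knowledge, the minimax exponent for a tree of depth $h$ has not been published before, for either batch or streaming learners.

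## 6. FUTURE WORK

Our results are theoretical. The constants and logarithmic factors are large, and the tree gains at most one level per epoch. A practical version should use sharper bounds and let several levels share examples. It remains open whether a constant number of words per attribute and node can attain the exponent $\alpha$ itself, since Theorem 2 only comes arbitrarily close. Theorem 3 uses a positive pre-pruning level, and we have not proved its analogue for $\theta=0$. When two attributes tie exactly, a bracket tree stops growing at that node, so a guarantee that permits tie-breaking would be useful. Dependent and drifting streams are further directions.

## 7. CONCLUSION

Bracket trees extend the agreement between streaming and batch decision trees to arbitrary numeric attributes. With probability at least $1-\delta$ they never install a wrong attribute, and they converge to the batch tree whenever it is unambiguous. This needs one pass and the order of memory that Hoeffding trees use on symbolic data. With a logarithmic factor more memory they converge at the minimax rate up to logarithms, so storing the stream would not improve the worst-case exponent.
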